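\documentclass{article}
\usepackage[a4paper,total={6in,8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\spn}{\operatorname{span}}

\title{A Sharp Strong Mixing Rate for V-Statistics with Bounded Measurable Kernels under a Finite Information Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a central limit theorem for V-statistics of strongly mixing stationary processes, together with the validity of the block bootstrap for diverging block lengths of order $o(\sqrt n)$. The kernel may be any bounded measurable function of any order, and the process need not be absolutely regular. We assume instead that one observation has finite mutual information with the past. This holds if the joint densities grow at most exponentially with the dimension and a logarithmic moment is finite. Under the information condition, the mixing rate $\alpha(k)=O(\exp(-ck^{1/4}))$ suffices. It is also sharp: for every $\ell(k)=o(k^{1/4})$, the central limit theorem fails for some such kernel and process with $\alpha(k)=O(e^{-\ell(k)})$. If the $\chi^2$-information is finite, summable mixing coefficients suffice.
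\end{abstract}

\section{Introduction}
Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary process with values in a standard Borel space and marginal distribution $\mu$. For a bounded, measurable and symmetric kernel $h$ of order $r$, the parameter $\theta=\int h\,\mathrm d\mu^r$ is estimated by
\[
V_n=V_n(h):=\frac1{n^r}\sum_{1\le t_1,\dots,t_r\le n}h(X_{t_1},\dots,X_{t_r}).
\]
Inference rests on the decomposition of \citet{hoeffding},
\begin{equation}\label{eq:hoeffding}
V_n-\theta=\frac rn\sum_{t=1}^n h_1(X_t)+R_n .
\end{equation}
The linear term is asymptotically normal as soon as the strong mixing coefficients $\alpha(k)$ are summable. The difficulty is to show that $\sqrt n\,R_n\to0$.

For absolutely regular processes this requires no smoothness of $h$; see \citet{yoshihara}, \citet{denkerkeller} and \citet{arcones}. A recent treatment is \citet{giraudo}, who raises the question of a result in terms of the coefficients $\alpha(k)$ alone. The results we know under strong mixing restrict the kernel. The closest to ours is that of \citet{dehlingwendler}, who prove the central limit theorem and the validity of the bootstrap for kernels of order two under a Lipschitz-type condition. \citet{fischer} treat higher orders under a variation condition. \citet{beutner} use bounded variation, and \citet{denkergordin} use tensor expansions of the kernel.

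Both kinds of mixing appear in the bootstrap test for independence of \citet{bdk}, which is based on the V-statistic form of the distance covariance. Those authors control the Hoeffding remainder by absolute regularity. They also assume that the density of $d$ consecutive observations is bounded exponentially in $d$. This second assumption serves a Wasserstein estimate, for which strong mixing is enough.

We show that, for the first-order theory of V-statistics, the density assumption can take the place of absolute regularity, with no smoothness of the kernel. We need only one of its consequences under a logarithmic moment, namely that $X_0$ has finite mutual information with the past. Under this condition, $\sqrt n\,R_n\to0$ for every bounded measurable kernel if
\[
\alpha(k)=O\big(\exp(-ck^{1/4})\big)\quad\text{for some }c>0,
\]
and $k^{1/4}$ cannot be replaced by any function of smaller order. In particular, no polynomial rate suffices. The exponent has a simple origin. Observations that carry about $\log(1/\alpha(n))$ bits of information can depend on each other over a distance $n$ without violating the mixing rate. Their proportion can be almost $1/\log(1/\alpha(n))$, and $R_n$ can be as large as the square of this proportion.

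Our results concern the scale $\sqrt n$. We do not derive the non-Gaussian limits of degenerate statistics.

Section \ref{sec:stat} describes the statistic and the bootstrap. Section \ref{sec:main} states the results and relates the information condition to bounded densities. Section \ref{sec:outline} outlines the proofs, which are given in full in Appendix \ref{app}.

\section{The Statistic and the Bootstrap Technique}\label{sec:stat}
For finite signed measures $\nu_1,\dots,\nu_r$ we write $h(\nu_1,\dots,\nu_r):=\int h\,\mathrm d(\nu_1\otimes\dots\otimes\nu_r)$. Thus $V_n=h(\mu_n,\dots,\mu_n)$, where $\mu_n$ is the empirical measure of the sample. The Hoeffding projections are
\[
h_j(x_1,\dots,x_j):=h(\delta_{x_1}-\mu,\dots,\delta_{x_j}-\mu,\mu,\dots,\mu),
\]
and Eq.~\eqref{eq:hoeffding} holds with $R_n=\sum_{j=2}^r\binom rjV_n(h_j)$. Each $h_j$ is \emph{canonical}: its $\mu$-integral in any one argument vanishes identically. The U-statistic with kernel $h$ differs from $V_n$ by $O(1/n)$, so our theorems apply to it as well.

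We use the non-overlapping block bootstrap. Cut the sample into consecutive blocks of length $d=d(n)$. An incomplete last block is discarded, so we may assume that $d$ divides $n$. Draw $n/d$ blocks with replacement, let $\mu_n^*$ be the empirical measure of the resulting sample, and put $V_n^*:=h(\mu_n^*,\dots,\mu_n^*)$.

\section{Main Theoretical Results}\label{sec:main}
\subsection{Summary}
Theorem \ref{thm:upper} bounds $R_n$, and Corollary \ref{cor:clt} deduces asymptotic normality and the validity of the bootstrap. Theorem \ref{thm:lower} shows that the mixing rate in Theorem \ref{thm:upper}(i) cannot be lowered. It also shows that, at the critical rate, the information in $d$ observations may not grow faster than linearly in $d$.

\subsection{Technical Preliminaries}
Let $\alpha(k)$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge k)$, with the convention $\alpha(0)=1/4$. Let $\rho(k)$ be the maximal correlation of these two $\sigma$-algebras, so that $\alpha(k)\le\rho(k)$. We write $D(\cdot\,\|\,\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information and $d_2$ for the quadratic Wasserstein distance. Positive constants $c,C$ may change from line to line.

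We use four standard facts.
\begin{itemize}
\item[(F1)] If $U$ and $V$ are bounded random elements of a separable Hilbert space, measurable with respect to the two $\sigma$-algebras above, then
$|\E\langle U,V\rangle-\langle\E U,\E V\rangle|\le15\,\alpha(k)\|U\|_\infty\|V\|_\infty$
\citep{dehling}. For real variables the constant is $4$.
\item[(F2)] The Donsker--Varadhan inequality: $\int\phi\,\mathrm dP\le D(P\|Q)+\log\int e^\phi\,\mathrm dQ$.
\item[(F3)] For countably many independent processes, $\rho(k)$ of the joint process is the supremum of the individual coefficients (Cs\'aki and Fischer; see \citealp[Chapter 6]{bradley}).
\item[(F4)] A bounded stationary sequence with $\sum_k\alpha(k)<\infty$ satisfies the central limit theorem, possibly with variance zero \citep{ibragimov}.
\end{itemize}

\subsection{Results on V-Statistics}
\begin{assumption}\label{ass:A}
For some integer $q\ge1$, we have $H:=\sup_{d\ge q} I\big(X_0;(X_{-d},\dots,X_{-q})\big)<\infty$.
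\end{assumption}
Under Assumption \ref{ass:A}, the conditional law of $X_0$ given $X_{-d},\dots,X_{-q}$ has a density $f_d$ with respect to $\mu$. The next assumption is stronger.
\begin{assumption}\label{ass:B}
Assumption \ref{ass:A} holds and $\kappa:=\sup_d\E\int f_d^2\,\mathrm d\mu<\infty$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Let $h$ be a bounded, measurable and symmetric kernel of any order.
\begin{itemize}
\item[(i)] If Assumption \ref{ass:A} holds and $\alpha(k)=O(\exp(-ck^\gamma))$ for some $c>0$ and $0<\gamma\le1/4$, then
\[
\E|R_n|=o(n^{-2\gamma}).
\]
\item[(ii)] If Assumption \ref{ass:B} holds and $\sum_k\alpha(k)<\infty$, then $\E|R_n|=o(n^{-1/2})$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:clt}
Assume the conditions of Theorem \ref{thm:upper}(i) with $\gamma=1/4$, or those of Theorem \ref{thm:upper}(ii). Put $\sigma^2:=r^2\sum_{k\in\mathbb Z}\Cov(h_1(X_0),h_1(X_k))$. Then
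\[
\sqrt n\,(V_n-\theta)\xrightarrow[n\to\infty]{\mathcal D}\mathcal N(0,\sigma^2).
\]
If $d\to\infty$ and $d=o(\sqrt n)$, then the conditional law of $\sqrt n\,(V_n^*-V_n)$ given the sample converges to $\mathcal N(0,\sigma^2)$ in $d_2$, in probability.
\end{corollary}

\subsection{Sharpness of the Conditions}
Put $\Delta_d:=D(\mathcal L(X_1,\dots,X_d)\,\|\,\mu^d)$. By Lemma \ref{lem:density} below, Assumption \ref{ass:A} with $q=1$ is equivalent to $\Delta_d=O(d)$.

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(i)] Let $0<\gamma\le1/4$ and $0\le\ell(k)=o(k^\gamma)$. There is a real-valued strictly stationary process such that
\[
\alpha(k)\le\rho(k)=O(e^{-\ell(k)}),\qquad\E\log(1+|X_0|)<\infty,
\]
and every $(X_1,\dots,X_d)$ has a Lebesgue density bounded by $1$. In particular, Assumption \ref{ass:A} holds. For this process and some symmetric $\{0,1\}$-valued kernel of order two,
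\begin{equation}\label{eq:fail}
n^{2\gamma}(V_n-\theta)\to-\infty\quad\text{in probability along a subsequence.}
\end{equation}
\item[(ii)] Let $1\le\psi(d)\to\infty$. There are a strictly stationary process with $\rho(k)=O(\exp(-ck^{1/4}))$ for some $c>0$ and $\Delta_d=O(d\,\psi(d))$, and a symmetric $\{0,1\}$-valued kernel of order two, for which Eq.~\eqref{eq:fail} holds with $\gamma=1/4$.
\end{itemize}
\end{theorem}

Thus, for $\gamma=1/4$, the sequence $\sqrt n\,(V_n-\theta)$ is not even tight. The example in (i) is only guaranteed a logarithmic moment. We do not know whether the same rate is necessary for processes that have both exponentially bounded densities and higher moments.

\begin{remark}
Without an information condition, even geometric mixing does not give consistency. Let $X_t=(X_{t,i})_{i\ge1}$ consist of independent standard Gaussian AR(1) processes with coefficient $a\in(0,1)$, so that $\rho(k)=a^k$ by (F3). Let $h(x,y)$ be the indicator of $\liminf_m m^{-1}\sum_{i\le m}x_iy_i>0$. Then $V_n=1$ almost surely, whereas $\theta=0$.
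\end{remark}

\subsection{The Condition of Finite Information}
\begin{lemma}\label{lem:density}
Assumption \ref{ass:A} holds with $q=1$ if and only if $\Delta_d=O(d)$. This is the case if $X_t\in\mathbb R^p$, $\E\log(1+|X_0|)<\infty$, and $(X_1,\dots,X_d)$ has a Lebesgue density bounded by $M^d$ for all $d$. If $\Delta_d=O(d)$, then the lagged vectors $(X_t,\dots,X_{t+L})$ satisfy Assumption \ref{ass:A} with $q=L+1$.
\end{lemma}
\begin{proof}
The increments $\Delta_{d+1}-\Delta_d=I(X_0;(X_{-d},\dots,X_{-1}))$ are non-decreasing, which gives the first claim. For the second, let $\nu$ have a density proportional to $(1+|x|)^{-p-1}$. Then
\[
\Delta_d\le D(\mathcal L(X_1,\dots,X_d)\,\|\,\nu^d)\le d\,\{\log M+C+(p+1)\E\log(1+|X_0|)\}.
\]
Finally, the chain rule gives $I((X_0,\dots,X_L);(X_{-d},\dots,X_{-1}))\le(L+1)H$.
\end{proof}

The density and moment conditions of \citet{bdk} therefore imply Assumption \ref{ass:A}. Under these conditions and the critical mixing rate, Corollary \ref{cor:clt} covers the distance covariance of lagged vectors formed with arbitrary bounded measurable dissimilarities. Remark \ref{rem:notbeta} gives a process covered by Corollary \ref{cor:clt} that is not absolutely regular.

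\section{Outline of Proofs}\label{sec:outline}
\subsection{Outline for Theorem \ref{thm:upper}}
We divide the index set into cubes whose sides are well separated in time. The following proposition estimates each cube. For $T\ge1$ put
\[
\tau(T):=\sup_d\E\int f_d\mathbf 1_{\{f_d>T\}}\,\mathrm d\mu .
\]

\begin{proposition}\label{prop:cube}
Suppose that Assumption \ref{ass:A} holds and $\sum_k\alpha(k)<\infty$. Let $g$ be a canonical kernel of order $r\ge2$ with $|g|\le1$ and $\|g\|_{L_2(\mu^r)}\le\varepsilon\le1$. Let $I_1,\dots,I_r$ be intervals of $m$ integers with $\min I_{i+1}-\max I_i\ge m$, and let $\hat\mu_i$ be the empirical measure of $X_{I_i}=(X_t)_{t\in I_i}$. Then, for all $T\ge1$,
\[
\E|g(\hat\mu_1,\dots,\hat\mu_r)|\le C\Big\{\frac{\omega(\varepsilon)}{\sqrt m}+\frac1m+\tau(T)^2+m^rT^{r/2}\sqrt{\alpha(m)}\Big\}.
\]
Here $C$ and the bounded function $\omega$ depend only on $r$ and the process, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Under Assumption \ref{ass:B}, the last two terms may be replaced by $\sqrt{\alpha(m)}$.
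\end{proposition}

We first replace each observation by its conditional law given the earlier part of its own block. The error is a martingale evaluated at $r-1$ other observations. These carry a bounded amount of information, so (F2) controls the error. This use of (F2) is familiar from \citet{russozou} and \citet{xuraginsky}.

We then split each conditional density at height $T$. The lower parts lie in $L_2(\mu)$, where (F1) applies, and this remains true for terms that contain one upper part. Terms with at least two upper parts have total mass of order $\tau(T)^2$.

\subsection{Outline for Theorem \ref{thm:lower}}
Fix $0<\gamma\le1/4$ and a non-increasing function $e:\mathbb N\to(0,1]$ with $e(1)=1$ and $e(2b)\ge e(b)/2$. Put $\lambda(b):=e(b)\,b^{1-1/\gamma}$, so that
\begin{equation}\label{eq:doubling}
2^{-1/\gamma}\le\lambda(2b)/\lambda(b)\le1/8 .
\end{equation}

\begin{proposition}\label{prop:block}
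For every power of two $N\ge32$ there are a strictly stationary process $(Y_t)$ with at most $2^{12N+2}$ states and a symmetric $\{0,1\}$-valued kernel $g$ with the following properties. The constants do not depend on $N$.
\begin{itemize}
\item[(a)] $\E g(Y_0,Y_0')\ge1/32$, where $Y_0'$ is an independent copy of $Y_0$.
\item[(b)] With probability at least $1-C/N$, we have $g(Y_s,Y_t)=0$ for all $1\le s,t\le N/\lambda(N)$.
\item[(c)] $\rho(k)\le Ck\exp(-cb)$ for all $k,b\in\mathbb N$ with $k\lambda(b)\ge b$.
\end{itemize}
\end{proposition}

Each $Y_t$ consists of a vector and a linear form over $\mathbb F_2$, and each form annihilates the recently observed vectors. The vectors come from a move-to-front walk on flags, a variant of the walk studied by \citet{brown}. It explores new dimensions slowly, and yet it mixes quickly. The idea of mixing with recycled randomness comes from the generator of \citet{inw}, and our main tool is a form of the leftover hash lemma \citep{ill}.

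Theorem \ref{thm:lower} follows by observing infinitely many such processes, each at a small proportion of the times.

\appendix
\section{Proofs and Auxiliary Results}\label{app}
\subsection{Bounding the Hoeffding Remainder}
\begin{lemma}\label{lem:tail}
Under Assumption \ref{ass:A}, $\tau(T)=o(1/\log T)$ as $T\to\infty$.
\end{lemma}
\begin{proof}
Under $\PP\otimes\mu$, the sequence $(f_d)$ is a non-negative martingale bounded in $L\log L$. It converges in $L_1$ to some $f_\infty$, and $f_\infty\log^+f_\infty$ is integrable by Fatou's lemma. By Jensen's inequality, $f_d\log^+f_d$ is dominated by a conditional expectation of $f_\infty\log^+f_\infty$. Hence these variables are uniformly integrable, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cube}]
We may assume $m\ge q$. For $t\in I_i$, let $\nu_t$ be the conditional law of $X_t$ given $(X_s:s\in I_i,\ s\le t-q)$. Put
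\[
\pi_i:=\frac1m\sum_{t\in I_i}\nu_t,\qquad\hat Q:=g(\hat\mu_1,\dots,\hat\mu_r),\qquad Q:=g(\pi_1,\dots,\pi_r).
\]
Each $\pi_i$ is a function of the block $X_{I_i}$ alone.

Let $\PP_j$ be the law under which the first $j$ blocks have their true joint distribution, while each later block has its true distribution and is independent of all other blocks. Then $\PP_r=\PP$, and under $\PP_1$ the blocks are independent.

\emph{Step 1: the martingale terms.} We have
\[
\hat Q-Q=\sum_{i=1}^r g(\pi_1,\dots,\pi_{i-1},\hat\mu_i-\pi_i,\hat\mu_{i+1},\dots,\hat\mu_r).
\]
Fix $i$ and indices $t_j\in I_j$ for $j\ne i$. Given the whole process, draw $X'_{t_j}$ from $\nu_{t_j}$, independently for $j<i$. Put
\[
W:=(X'_{t_1},\dots,X'_{t_{i-1}},X_{t_{i+1}},\dots,X_{t_r}).
\]
Write $g_w$ for $g$ as a function of its $i$-th argument, with the other arguments equal to $w$. For a residue class $J$ modulo $q$, define
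\[
M(w):=m^{-1/2}\sum_{t\in I_i\cap J}\Big(g_w(X_t)-\int g_w\,\mathrm d\nu_t\Big).
\]
The $i$-th summand of $\hat Q-Q$ is obtained from $m^{-1/2}\E[M(W)\mid X]$ by averaging over the $t_j$ and summing over the $q$ classes.

Under the reference law $P_0:=\mathcal L(X_{I_i})\otimes\mu^{r-1}$, the variable $M$ is a sum of bounded martingale differences. Hence $\int M^2\,\mathrm dP_0\le\varepsilon^2$ and $\int e^{xM}\mathrm dP_0\le e^{x^2/2}$. For $x>0$, the Cauchy--Schwarz inequality gives
\[
\int e^{x|M|}\,\mathrm dP_0\le1+x\int|M|e^{x|M|}\,\mathrm dP_0\le1+2x\varepsilon e^{x^2}.
\]
Moreover, $D(\mathcal L(X_{I_i},W)\|P_0)\le rH$ by the chain rule. To see this, first adjoin $X_{t_{i+1}},\dots,X_{t_r}$ in this order. Each costs at most $H$ by Assumption \ref{ass:A}. By convexity, each $X'_{t_j}$ then costs at most $\E D(\nu_{t_j}\|\mu)\le H$. Now (F2) yields
\begin{equation}\label{eq:mart}
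\E|\hat Q-Q|\le\frac{rq}{\sqrt m}\,\omega_1(\varepsilon),\qquad
\omega_1(\varepsilon):=\inf_{x>0}\Big\{\frac{rH}x+2\varepsilon e^{x^2}\Big\}.
\end{equation}
Clearly $\omega_1(\varepsilon)\to0$ as $\varepsilon\to0$.

\emph{Step 2: independent blocks.} Put $\chi(x):=\sum_{u\in\mathbb Z}\min\{x,4\alpha(|u|)\}$. This function is concave and non-decreasing. It satisfies $\chi(x)\ge x$ on $[0,1]$ and tends to $0$ as $x\to0$.

Under $\PP_1$, the expectation of $g(X_{t_1},\dots,X_{t_r})\,g(X_{t'_1},\dots,X_{t'_r})$ is at most $\varepsilon^2$. Conditioning on the first $r-1$ blocks shows that it is also at most $4\alpha(|t_r-t_r'|)$. Therefore $\E_1\hat Q^2\le\chi(\varepsilon^2)/m$.

Under $\PP_1$, the pair $(X_{I_i},W)$ has law $P_0$. Hence $\E_1(\hat Q-Q)^2\le C\varepsilon^2/m$, and so
\begin{equation}\label{eq:indep}
\E_1Q^2\le C\chi(\varepsilon^2)/m .
\end{equation}

\emph{Step 3: decoupling.} Split each $\nu_t$ according to whether its density is at most $T$ or exceeds $T$. This gives $\pi_i=\pi_i^-+\pi_i^+$. The density of $\pi_i^-$ has norm at most $\sqrt T$ in $L_2(\mu)$. The mass $\eta_i$ of $\pi_i^+$ satisfies $\E\eta_i\le\tau(T)$.

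Expand $Q$ multilinearly, and let $Q'$ be the sum of the $r+1$ terms with at most one factor $\pi_i^+$. Then
\[
|Q'|\le1,\qquad|Q-Q'|\le Z:=\sum_{i<j}\eta_i\eta_j .
\]

Let $B=\bigcap_iB_i$ with $B_i\in\sigma(X_{I_i})$. We claim that
\begin{equation}\label{eq:decouple}
|\PP(B)-\PP_1(B)|+|\E[Q'^2\mathbf 1_B]-\E_1[Q'^2\mathbf 1_B]|\le\delta:=CT^r\alpha(m).
\end{equation}
It suffices to compare $\PP_j$ with $\PP_{j-1}$, conditionally on the blocks after the $j$-th. Each term of $Q'$ is then an inner product of a vector determined by the first $j-1$ blocks and a vector determined by the $j$-th block. There are two cases.
\begin{itemize}
\item If the $j$-th factor is $\pi_j^-$, integrate $g$ against the other factors. Pair the result with the density of $\pi_j^-$ in $L_2(\mu)$.
\item If the $j$-th factor is $\pi_j^+$, integrate $g$ against the factors $j,\dots,r$. Pair the result with the density of $\pi_1^-\otimes\dots\otimes\pi_{j-1}^-$ in $L_2(\mu^{j-1})$.
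\end{itemize}
In both cases the product of the two norms is at most $T^{r/2}$. A product of two such terms is an inner product in the tensor product space, and the indicators can be absorbed into the vectors. Thus (F1) proves Eq.~\eqref{eq:decouple}.

We may assume $\delta\le1$, since otherwise the proposition is trivial. Partition the sample space into at most $(m+1)^r$ cells $B$ according to the values of $\lfloor m\eta_1\rfloor,\dots,\lfloor m\eta_r\rfloor$. For each cell there is a constant $z_B$ with $Z\le z_B\le Z+r^2/m$ on $B$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:decouple},
\begin{align*}
\E|Q'|&\le\sum_B\PP_1(B)^{1/2}\big(\E_1[Q'^2\mathbf 1_B]\big)^{1/2}+Cm^r\sqrt\delta\\
&\le\sum_B\Big\{\PP_1(B)^{1/2}\big(\E_1[Q^2\mathbf 1_B]\big)^{1/2}+z_B\PP_1(B)\Big\}+Cm^r\sqrt\delta\\
&\le(\E_1Q^2)^{1/2}+\E_1Z+r^2/m+Cm^r\sqrt\delta .
\end{align*}
Finally, $\E_1Z\le r^2\tau(T)^2$ and $\E Z\le r^2\{\tau(T)^2+4\alpha(m)\}$. Together with Eqs.~\eqref{eq:mart} and \eqref{eq:indep}, this proves the first assertion.

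\emph{Step 4: the case of Assumption \ref{ass:B}.} Let $\phi:=g(\pi_1,\dots,\pi_{r-1},\cdot)$, and let $y\ge1$ be the $L_2(\mu)$-norm of the density of $\pi_r$. Then $\E y^2\le\kappa$, and $Q/y$ is an inner product of two vectors of norm at most $1$. By (F1),
\[
(\E|Q|)^2\le\kappa\,\E(Q/y)^2\le\kappa\,\{15\alpha(m)+\E_{r-1}Q^2\}.
\]
Apply the argument of Step 2 to the last block and the fixed centred function $\phi$. With the concavity of $\chi$, this gives $\E_{r-1}Q^2\le C\chi(\E\|\phi\|_{L_2(\mu)}^2)/m$.

By Jensen's inequality, $\E\|\phi\|_{L_2(\mu)}^2$ is at most an average of integrals of $g^2$ against the laws $\mathcal L(X'_{t_1},\dots,X'_{t_{r-1}})\otimes\mu$. These laws are within relative entropy $rH$ of $\mu^r$. By (F2), each integral is at most $\inf_{x>0}(rH+\varepsilon^2e^x)/x$, which tends to $0$ with $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
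In part (ii) put $\gamma=1/4$. It suffices to show $\E|V_n(g)|=o(n^{-2\gamma})$ for every symmetric canonical kernel $g$ of order $r\ge2$ with $|g|\le1/2$.

Fix $\varepsilon\in(0,1)$. Choose a finite partition of the state space into sets of positive measure, and let $g'$ be the conditional $\mu^r$-expectation of $g$ on the product partition. For a sufficiently fine partition, $g'':=g-g'$ has $L_2(\mu^r)$-norm at most $\varepsilon$. Both $g'$ and $g''$ are symmetric and canonical.

The kernel $g'$ is a finite linear combination of products of $r$ bounded centred functions. Since $r\ge2$ and $\sum_k\alpha(k)<\infty$, we have $\E|V_n(g')|=O(1/n)$.

Apply Proposition \ref{prop:cube} to $g''$. In part (i), take $T=\exp(cm^\gamma/(2r))$ with $c$ from the mixing assumption, and use Lemma \ref{lem:tail}. In part (ii), use that $\alpha(m)=o(1/m)$ by monotonicity and summability. In both cases the bound is
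\[
\zeta(m):=C\omega(\varepsilon)m^{-1/2}+o(m^{-2\gamma}).
\]

Call a dyadic cube $I_1\times\dots\times I_r$ of side $m$ \emph{separated} if it lies in $\{1,\dots,n\}^r$ and $\min I_{i+1}-\max I_i\ge m$ for all $i$. The maximal separated cubes partition the set $\{1\le t_1<\dots<t_r\le n\}$.

If a point lies in a maximal cube of side $m$, the parent cube is not separated. Hence $t_r>n-2m$, or $t_{i+1}-t_i<6m$ for some $i$. The maximal cubes of side $m$ therefore contain at most $Cmn^{r-1}$ points in total. Tuples with a repeated index contribute $O(1/n)$, and so
\[
\E|V_n(g'')|\le\frac Cn+\frac Cn\sum_{m=2^j\le n}m\,\zeta(m)\le C\omega(\varepsilon)n^{-1/2}+o(n^{-2\gamma}).
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
The first assertion follows from Theorem \ref{thm:upper} and (F4).

For the second, expand $V_n^*-V_n$ in powers of $\mu_n^*-\mu_n$. Given the sample, each term of degree at least two is a canonical V-statistic of $n/d$ i.i.d.\ blocks with a uniformly bounded kernel. Its conditional $L_2$-norm is $O(d/n)=o(n^{-1/2})$.

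The linear term is $r\int(h_1+u_n)\,\mathrm d(\mu_n^*-\mu_n)$, where
\[
u_n(x):=h(\delta_x,\mu_n,\dots,\mu_n)-h(\delta_x,\mu,\dots,\mu).
\]
The conditional variance of $\sqrt n\int u_n\,\mathrm d(\mu_n^*-\mu_n)$ is at most $d\int u_n^2\,\mathrm d\mu_n$. The integral $\int u_n^2\,\mathrm d\mu_n$ is a V-statistic of order $2r-1$ with a bounded kernel, whose mean and first projection vanish. By Theorem \ref{thm:upper} its expectation is $o(n^{-1/2})$. Hence this part is negligible.

It remains to treat $h_1$. Let $\xi_k$ be $d^{-1/2}$ times the sum of $h_1(X_t)$ over the $k$-th block. Then $|\xi_k|\le C\sqrt d$ and $\E\xi_1^2\to\sigma^2/r^2$. Consequently
\[
\operatorname{Var}(\xi_1^2)\le Cd,\qquad\sum_{k\ge1}|\Cov(\xi_1^2,\xi_{k+2}^2)|\le Cd^2\sum_{k\ge1}\alpha(kd)\le Cd .
\]
The average of the $\xi_k^2$ thus has variance $O(d^2/n)$. The average of the $\xi_k$ has second moment $O(d/n)$. It follows that the conditional variance of $r\sqrt n\int h_1\,\mathrm d(\mu_n^*-\mu_n)$ tends to $\sigma^2$ in probability.

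This variable is a sum of conditionally i.i.d.\ centred terms bounded by $Cd/\sqrt n\to0$. Lindeberg's theorem and the convergence of second moments give convergence in $d_2$.
\end{proof}

\subsection{A Quickly Mixing Process with Long Pairwise Dependence}
Let $\mathbb V:=\mathbb F_2^{6N+1}$, and let $(z_i)$ be finitely many independent uniform vectors in $\mathbb V$. For an index set $\mathcal J$, the operator $A_{\mathcal J}$ integrates out $(z_j)_{j\in\mathcal J}$. All norms in this subsection are $L_2$-norms.

For disjoint sets $\mathcal I$ and $\mathcal J$, we say that \emph{$\mathcal J$ masks $\mathcal I$ in $f$} if $f(z)$ is unchanged by each map $z_i\mapsto z_i+z_j$ with $i\in\mathcal I$ and $j\in\mathcal J$.

\begin{lemma}\label{lem:mask}
\begin{itemize}
\item[(i)] If $\mathcal J$ masks $\mathcal I$ in $f$, then $\|A_{\mathcal J}f-A_{\mathcal I}A_{\mathcal J}f\|\le2^{-|\mathcal J|/2}\|f\|$.
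\item[(ii)] Let $\{a\},\mathcal U,\mathcal O$ be disjoint. Suppose that $A_{\{a\}}f=0$, that $A_{\mathcal O}f=f$, that $\mathcal U$ masks $\{a\}$ in $f$, and that $\mathcal O$ masks $\mathcal U$ in $\phi$. Then
\[
|\E f\phi|\le(2^{-|\mathcal U|/2}+2^{-|\mathcal O|/2})\|f\|\,\|\phi\| .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) The Fourier coefficient $\hat f(\xi)$ is unchanged by $\xi_j\mapsto\xi_j+\xi_i$. The squared left-hand side is the sum of $\hat f(\xi)^2$ over all $\xi$ that vanish on $\mathcal J$ but not on $\mathcal I$.

For such a $\xi$, pick $i\in\mathcal I$ with $\xi_i\ne0$ and add $\xi_i$ to any subset of the coordinates in $\mathcal J$. This produces $2^{|\mathcal J|}$ characters with the same coefficient. Different $\xi$ produce disjoint families, so Parseval's identity gives the claim.

(ii) Write $\E f\phi=\E[(A_{\mathcal U}f)(A_{\mathcal O}\phi)]+\E[f\,(A_{\mathcal O}\phi-A_{\mathcal U}A_{\mathcal O}\phi)]$ and apply (i) to each term.
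\end{proof}

\paragraph{The construction.}
Let $S=(S_t)_{t\in\mathbb Z}$ be i.i.d.\ with values in $\{1,2,4,\dots\}$ and $\PP(S_t\ge2^j)=\lambda(2^j)$. Call $t$ a \emph{renewal} if $S_t>N$. We keep two lists of vectors in $\mathbb V$,
\[
v(t)=(v_1(t),\dots,v_{2N}(t)),\qquad w(t)=(w_1(t),\dots,w_{4N}(t)).
\]
In the step from $t-1$ to $t$, one entry is removed from each list and another is inserted at the front.
\begin{itemize}
\item Suppose $S_t=j\le N$. Then $v_j$ is \emph{selected}: it is removed, and $v_j+\sum_{i<j}\epsilon_iv_i$ is inserted, where the $\epsilon_i$ are fresh fair bits. In the second list, $w_j$ is removed and a fresh uniform vector is inserted.
\item At a renewal, the last entry of each list is dropped, and a fresh uniform vector is inserted into each list.
\end{itemize}
Every step preserves the uniform distribution. We take the stationary version in which, given $S$, the two lists are independent Markov chains with uniform marginals.

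Given the paths of both lists, let the $u_t$ be independent, with $u_t$ uniform among the linear forms that vanish on $\spn v(t)+\spn w(t)$. Put
\[
Y_t:=(v_1(t),u_t),\qquad g\big((x,u),(x',u')\big):=\mathbf 1_{\{u(x')=u'(x)=1\}}.
\]

\begin{proof}[Proof of Proposition \ref{prop:block}(a) and (b)]
The lists span at most $6N$ dimensions. Hence, given the lists, $u_t\ne0$ with probability at least $1/2$.

Let $(x,u)$ and $(x',u')$ be independent copies of $Y_0$. With probability at least $1/4$, both $x$ and $u$ are non-zero. In that case $u(x')=1$ with probability $1/2$, and this forces $x'\notin\{0,x\}$. The law of $Y_0$ is invariant under $GL(\mathbb V)$. So, given $x'$ and $u'\ne0$, the form $u'$ is uniform among the non-zero forms vanishing at $x'$. Thus $u'(x)=1$ with conditional probability at least $1/4$. This proves (a).

For $j\ge N$, a step that is not a renewal preserves $\spn(v_1,\dots,v_j)$. A renewal moves these entries back by one position. Hence $v_1(s)\in\spn v(t)$, and so $g(Y_s,Y_t)=0$, whenever $s\le t$ and $(s,t]$ contains at most $N$ renewals. By Eq.~\eqref{eq:doubling}, the number of renewals in $[1,N/\lambda(N)]$ is binomial with mean at most $N/8$. Chebyshev's inequality gives (b).
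\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:block}(c)]
We may assume $b\ge8$.

\emph{Step 1: a good event.} For a small constant $c_1\in(0,1/8)$ and integers $a\ge8$, consider the following events. They are determined by $S$.
\begin{itemize}
\item[$\Gamma_{t,a}$:] Among the first $\lfloor a/4\rfloor$ times $s>t$ with $S_s>a/2$, at least $c_1a$ satisfy $2a<S_s\le4a$. We denote the last of these $\lfloor a/4\rfloor$ times by $t^*(t,a)$.
\item[$\Gamma_t$:] At least $c_1N$ of the entries $v_i(t)$ with $N/8<i<N/4$ are dropped without being selected after time $t$.
\item[$\Gamma'$:] At least $c_1b$ times $s\in(0,k]$ satisfy $S_s>2b$.
\end{itemize}
For $c_1$ small enough, they fail with probability at most $e^{-ca}$, $e^{-cN}$ and $e^{-cb}$, respectively. For $\Gamma_{t,a}$ and $\Gamma'$, this follows from Chernoff's bound, Eq.~\eqref{eq:doubling} and $k\lambda(b)\ge b$.

For $\Gamma_t$, generate each $S_s$ by tossing independent coins at the positions $1,2,4,\dots$ until one says ``stop''. A coin at a position $2^j\le N$ either selects the entry there or moves it on. Every entry receives at most one toss at each such position, and the entry concerned is determined by earlier tosses. The fates of different entries are therefore independent. The entries in question have to pass the three positions $N/4$, $N/2$ and $N$, which has probability at least $2^{-3/\gamma}$. Chernoff's bound applies again.

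It suffices to treat $b\le N/4$ and $b\ge4N/c_1$, since intermediate values follow from $b=N/4$ with a smaller $c$. If $b\le N/4$, let $\Gamma$ be the intersection of $\Gamma'$ with all $\Gamma_t$ and $\Gamma_{t,a}$ for $0\le t\le k$ and $a>b$. If $b\ge4N/c_1$, let $\Gamma:=\Gamma'$. In both cases $\PP(\Gamma^c)\le Cke^{-cb}$.

Let $F$ and $G$ be square-integrable functions of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge k}$, respectively. We will show that, on $\Gamma$,
\begin{equation}\label{eq:goal}
|\Cov(F,G\mid S)|\le Ce^{-cb}\,\E[F^2\mid S]^{1/2}\,\E[G^2\mid S]^{1/2}.
\end{equation}
This implies (c). Indeed, the lists are uniform at every time given $S$. Hence the conditional law of $F$ depends only on $(S_t)_{t\le0}$, while that of $G$ and the event $\Gamma$ depend only on $(S_t)_{t>0}$. It follows that
\[
|\Cov(F,G)|=|\E\Cov(F,G\mid S)|\le\{Ce^{-cb}+\PP(\Gamma^c)^{1/2}\}\|F\|\,\|G\| .
\]

From now on we condition on $S\in\Gamma$, and we assume $\E G=0$ and $\|F\|,\|G\|\le1$. Integrating out the $u_t$ does not change the covariance. So we may regard $F$ and $G$ as functions of the pairs
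\[
\big(v_1(t),\ \spn v(t)+\spn w(t)\big)
\]
for $t\le0$ and $t\ge k$, respectively.

\emph{Step 2: the list $w$.} Let $F'$ and $G'$ be functions of $(\spn w(t))_{t\le0}$ and $(\spn w(t))_{t\ge k}$ with norms at most $1$. We claim that
\begin{equation}\label{eq:w}
|\Cov(F',G')|\le Ce^{-cb}.
\end{equation}
If $b\ge4N/c_1$, there are at least $4N$ renewals in $(0,k]$. Then no entry of $w(0)$ is left at time $k$, and the covariance vanishes.

Let $b\le N/4$, and put $z:=w(0)$, $f:=\E[F'\mid z]$ and $\phi:=\E[G'\mid z]$. The list is ordered by age, and only its span is observed. Therefore $\{j\}$ masks $\{i\}$ in $f$ whenever $j>i$. Likewise, $\{j\}$ masks $\{i\}$ in $\phi$ whenever entry $j$ is removed later than entry $i$.

Put $f^{(a)}:=A_{[1,a)}f-A_{[1,a]}f$, so that $\Cov(F',G')=\sum_a\E f^{(a)}\phi$. The function $f^{(a)}$ depends only on $(z_j)_{j\ge a}$ and satisfies $A_{\{a\}}f^{(a)}=0$. The indices $j>a$ mask $\{a\}$ in $f^{(a)}$. We distinguish three ranges of $a$.
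\begin{itemize}
\item $a\le b$. Let $\mathcal U$ consist of the entries $j>b$ removed by time $k$. While fewer than $b$ of the entries $j>b$ have been removed, the remaining ones fill all positions beyond $2b$. Hence $|\mathcal U|\ge c_1b$ on $\Gamma'$. As $\phi$ does not depend on these entries, Lemma \ref{lem:mask}(i) gives
$|\E f^{(a)}\phi|\le\|A_{\mathcal U}f^{(a)}\|\le2^{-c_1b/2}$.
\item $b<a\le2N$. Let $\mathcal U$ consist of the entries $j>a$ removed by time $t^*(0,a)$. Let $\mathcal O$ consist of the entries $a/2<j<a$ still present at that time. Entries $j>a/2$ can only be removed when $S_s>a/2$. So $|\mathcal O|\ge a/4-1\ge a/8$, and up to time $t^*(0,a)$ the entries $j>a$ fill all positions beyond $5a/4$. Hence $|\mathcal U|\ge c_1a$ on $\Gamma_{0,a}$. Lemma \ref{lem:mask}(ii) gives $|\E f^{(a)}\phi|\le2e^{-ca}$.
\item $a>2N$. The entries $N<j\le2N$ are removed later than entry $a$. Lemma \ref{lem:mask}(i), applied to $\phi$, gives $|\E f^{(a)}\phi|\le2^{-N/2}$.
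\end{itemize}
Summation over $a$ proves Eq.~\eqref{eq:w}.

For $0\le t\le k$, put $G_t(v):=\E[G\mid v(t)=v]$. Apply Eq.~\eqref{eq:w} conditionally on the path of $v$, and then use the Markov property of $v$. This gives
\begin{equation}\label{eq:reduce}
|\Cov(F,G)|\le Ce^{-cb}+\|G_0\| .
\end{equation}

\emph{Step 3: triangular invariance.} Call a linear map of the form $v_i\mapsto v_i+\sum_{j<i}\beta_{ij}v_j$ \emph{triangular}. Suppose that two lists differ by a triangular map. We can couple one step so that the same vector is inserted into both. At a selection, this amounts to an affine bijection of the bits $\epsilon_i$. The resulting lists again differ by a triangular map.

Hence the law of $(v_1(s),\spn v(s))_{s\ge t}$ given $v(t)$ is unchanged when a triangular map is applied to $v(t)$. In particular, $G_t$ is invariant under triangular maps.

Let $\Pi_a:=A_{(a,2N]}$ be the conditional expectation given $v_1,\dots,v_a$. Triangular maps commute with $\Pi_a$. So $\Pi_aG_t$ and $G_{t,a}:=(\Pi_a-\Pi_{a-1})G_t$ are invariant as well.

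\emph{Step 4: the future barely depends on deep entries.} Let $b\le N/4$. We claim that
\begin{equation}\label{eq:deep}
\|G_{t,a}\|\le2e^{-ca}\qquad(0\le t\le k,\ b<a\le2N).
\end{equation}
If $a\le N/4$, put $t^*:=t^*(t,a)$. Otherwise let $t^*$ be the $2N$-th renewal after $t$. Condition on the bits $\epsilon_i$ used during $(t,t^*]$.

Call an entry of $v(t)$ \emph{intact} until it is selected or dropped. Call the entries inserted after time $t$ \emph{new}. The new entries stand in front of the intact ones, which keep their order.

If $v_i(t)$ is selected by time $t^*$, let $z_i$ be the sum of $v_i(t)$ and the intact entries added to it at that step. Otherwise put $z_i:=v_i(t)$. Then $(z_i)_{i\le2N}$ is a triangular image of $v(t)$. Let $z$ consist of these vectors, the fresh vectors inserted into $v$ during $(t,t^*]$, and the entries of $w(t)$. They are independent and uniform.

For $t\le s\le t^*$, replace each intact entry $v_i(t)$ of $v(s)$ by $z_i$, and call the resulting list $\bar v(s)$. It is a triangular image of $v(s)$. By Step 3, we may compute $\phi(z):=\E[G\mid z]$ from $\bar v$ instead of $v$.

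By induction on $s$, the new entries are fixed linear combinations of the fresh vectors inserted so far and of the $z_i$ selected so far. As long as no new entry has been dropped, this linear relation is invertible.

We now choose $\mathcal U\subset[2,a)$ and a set $\mathcal O$ of coordinates outside $[1,a]$ that masks $\mathcal U$ in $\phi$.

\smallskip\noindent
\emph{The case $a\le N/4$.} Let $\mathcal U$ consist of the entries $a/2<i<a$ that are intact at time $t^*$. Let $\mathcal O$ consist of the entries $j>a$ selected by time $t^*$.

At most $a/4$ steps in $(t,t^*]$ have $S_s>a/2$. Hence only intact entries with index above $N$ are dropped, and $|\mathcal U|\ge a/8$. For the same reason, the new entries and the intact entries $i\le a$ always form an initial segment of length at most $5a/4$. Every step with $2a<S_s\le4a\le N$ thus selects an intact entry $j>a$. So $|\mathcal O|\ge c_1a$ on $\Gamma_{t,a}$.

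Now add $z_j$ to $z_i$, where $j\in\mathcal O$ and $i\in\mathcal U$. For $s\le t^*$, this changes only the entry $z_i$ of $\bar v(s)$, which is not the front entry. It does not change the span, because $z_j$ is a combination of the other entries. At time $t^*$, the vector $z_j$ is a combination of the new entries, so the change is triangular. By Step 3, $\phi$ is unchanged.

\smallskip\noindent
\emph{The case $a>N/4$.} Let $\mathcal U$ consist of the entries counted in $\Gamma_t$, so that $|\mathcal U|\ge c_1N$. Let $\mathcal O$ consist of the $N$ vectors $w_j(t)$ with $N<j\le2N$.

The vectors $z_i$ with $i\in\mathcal U$ do not enter any other entry of $\bar v$, and they have been dropped by time $t^*$. The vectors in $\mathcal O$ remain in $w$ throughout $[t,t^*]$. Adding one of the latter to one of the former therefore changes neither $v_1(s)$ nor $\spn v(s)+\spn w(s)$ for any $s\ge t$. Again $\phi$ is unchanged.

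\smallskip
In both cases, $\mathcal U$ masks $\{a\}$ in $G_{t,a}$ by Step 3. Also $G_{t,a}(v(t))=G_{t,a}(z_1,\dots,z_{2N})$, which does not depend on the coordinates in $\mathcal O$. Apply Lemma \ref{lem:mask}(ii) and then average over the bits. We obtain
\[
\|G_{t,a}\|^2=\E[G_{t,a}(v(t))\,G]\le2e^{-ca}\|G_{t,a}\|,
\]
which proves Eq.~\eqref{eq:deep}.

\emph{Step 5: contraction.} Put $a_0:=b$ if $b\le N/4$, and $a_0:=2N$ if $b\ge4N/c_1$. Then
\[
\|G_t-\Pi_{a_0}G_t\|\le\delta:=Ce^{-cb}\qquad(0\le t\le k).
\]
This follows from Eq.~\eqref{eq:deep} in the first case, and it is trivial in the second.

For $1\le t\le k$ we have $G_{t-1}(v)=\E[G_t(v(t))\mid v(t-1)=v]$, and so $\|G_{t-1}\|\le\|G_t\|$.

Suppose that $S_t>2b$. Then the first $a_0$ entries of $v(t)$ are $(x,v_1,\dots,v_{a_0-1})$, where $x$ is uniform and independent of $v_1,\dots,v_{a_0}$. Moreover, $\{1\}$ masks $[2,a_0]$ in the centred function $\Pi_{a_0}G_t$. By Lemma \ref{lem:mask}(i),
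\[
\|G_{t-1}\|\le\|\Pi_{a_0}G_{t-1}\|+\delta\le\|A_{\{1\}}\Pi_{a_0}G_t\|+2\delta\le2^{-1/2}\|G_t\|+2\delta .
\]
On $\Gamma'$ this happens at least $c_1b$ times, and therefore $\|G_0\|\le2^{-c_1b/2}+7\delta$. Together with Eq.~\eqref{eq:reduce}, this proves Eq.~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Sharpness}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The function $e$.} In part (i), choose integers $1\le b_k\le k^\gamma$ with $b_k=o(k^\gamma)$ and $b_k/(\ell(k)+\log k)\to\infty$. Put
\[
e_0(b):=\sup\{b_k^{1/\gamma}/k:\ b_k\ge b\},\qquad e(b):=\frac1b\sum_{j=1}^be_0(j).
\]
Then $e$ has the properties required in Section \ref{sec:outline}. Moreover, $e(b)\to0$ and $k\lambda(b_k)\ge b_k$.

In part (ii), take $\gamma=1/4$, $e\equiv1$ and $b_k=\lfloor k^{1/4}\rfloor$. Again $k\lambda(b_k)\ge b_k$.

\emph{The process.} Let $N_1<N_2<\dots$ be powers of two and let $0<p_j\le2^{-j}$; both sequences are chosen below. Take independent processes $Y^{(j)}$, with kernels $g_j$, from Proposition \ref{prop:block} with $N=N_j$. Independently of these, let $(K_t)$ be i.i.d.\ with $\PP(K_t=j)=p_j$ for $j\ge1$ and the remaining mass at $0$.

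Put $X_t:=(j,Y_t^{(j)})$ if $K_t=j\ge1$, and $X_t:=0$ otherwise. We call $K_t$ the \emph{type} of $X_t$. By (F3) and Proposition \ref{prop:block}(c),
\[
\rho(k)\le Ck\exp(-cb_k),
\]
which gives the asserted mixing rate in both parts.

\emph{The kernel.} Let $h^{(j)}$ equal $g_j$ on pairs of states that are both of type $j$, and let it vanish on all other pairs. Put $h:=\sum_jh^{(j)}$. By Proposition \ref{prop:block}(a),
\[
\theta_j:=\int h^{(j)}\,\mathrm d\mu^2\ge p_j^2/32 .
\]
There are finitely many states of type less than $j$. By the mixing bound, the empirical frequency of each has variance at most $C/n$, with $C$ independent of our choices. Hence
\[
\E\Big|\sum_{i<j}\{V_n(h^{(i)})-\theta_i\}\Big|\le C_jn^{-1/2},
\]
where $C_j\ge1$ depends only on $N_1,\dots,N_{j-1}$.

Write $p_j=x_j/N_j$ and $n_j:=\lfloor N_j/\lambda(N_j)\rfloor$, with $n_0:=1$. We choose the parameters inductively so that
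\begin{equation}\label{eq:choice}
n_j^{2\gamma}p_j^2\ge jC_j,\qquad p_j\le2^{-j}/n_{j-1}.
\end{equation}
This is possible because $n_j^{2\gamma}p_j^2\ge\frac12x_j^2\,e(N_j)^{-2\gamma}$. In part (i), take $x_j=2^{-j}$ and $N_j$ large. In part (ii), take $x_j^2=2jC_j$. Then take $N_j$ so large that, in addition,
\begin{equation}\label{eq:choice2}
x_j\min\{1,dp_j\}\le2^{-j}\psi(d)\qquad\text{for all }d .
\end{equation}

Let $n=n_j$. By Eq.~\eqref{eq:choice}, with probability at least $1-2^{-j}$ no type above $j$ occurs in the sample. By Proposition \ref{prop:block}(b), $V_n(h^{(j)})=0$ with probability at least $1-C/N_j$. By Markov's inequality, with probability at least $1-64/j$ the types below $j$ contribute at most $jC_j/64$ to $n^{2\gamma}(V_n-\theta)$. On the intersection of these events,
\[
n^{2\gamma}(V_n-\theta)\le\frac{jC_j}{64}-\frac{n^{2\gamma}p_j^2}{32}\le-\frac j{64}.
\]
This proves Eq.~\eqref{eq:fail}.

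\emph{The densities in part (i).} Label the states by $0,1,2,\dots$ in order of their type, and add i.i.d.\ uniform noise on $[0,1)$ to the labels. Let the kernel act on integer parts. This changes neither $V_n$, $\theta$ nor $\rho(k)$, and all joint Lebesgue densities are bounded by $1$. Labels of type $j$ are at most $2^{12N_j+3}$, so
\[
\E\log(1+|X_0|)\le C+C\sum_jp_jN_j<\infty .
\]
Assumption \ref{ass:A} follows from Lemma \ref{lem:density}.

\emph{The information in part (ii).} Let $M_j$ count the times $1\le t\le d$ with $K_t=j$. For $s\ge1$ variables on an alphabet $\mathcal A$, the relative entropy of the joint law with respect to the product of its marginals is at most $(s-1)\log|\mathcal A|$. We condition on the types, which are i.i.d., and use Eq.~\eqref{eq:choice2}. This gives
\[
\Delta_d\le C\sum_jN_j\,\E(M_j-1)^+\le C\sum_jN_j\min\{dp_j,d^2p_j^2\}\le Cd\,\psi(d).\qedhere
\]
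\end{proof}

\begin{remark}\label{rem:notbeta}
In the same construction, take $\gamma=1/4$, $e\equiv1$, $N_j=2^{j+4}$ and $p_j=2^{-j}/N_j$. The resulting process satisfies the assumptions of Corollary \ref{cor:clt}, but it is not absolutely regular.

Indeed, $n_jp_j\to\infty$. So with probability tending to $1$, both $[1,n_j/3]$ and $[2n_j/3,n_j]$ contain an observation of type $j$. Evaluate $h$ at the first such observation in each interval. The result equals $1$ with probability $o(1)$. If the two segments were independent, this probability would be at least $1/32-o(1)$. Hence every coefficient of absolute regularity is at least $1/32$.
\end{remark}

\end{document}
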